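# One Virtual Node Suffices: Smooth, Size-Consistent Models on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis starts from an architecture and bounds its derivatives. We prove a converse, in which bounds on derivatives determine the architecture. Consider any model on weighted graphs of bounded degree that respects isomorphisms, ignores edges of weight zero, and gives the same output on disjoint copies of a graph as on the graph itself. Suppose its derivatives up to third order, in the features and edge weights, have suitably normalized row sums at most $K$. Then the model is within $\varepsilon$, on all these graphs at once, of a local encoder followed by one mean-pooling virtual node (VN). The radius and width depend only on $K/\varepsilon$, the degree bound and the feature dimension. Message passing computes the encoder from locally distinct node labels, and needs no labels if the model is invariant under graph lifts.

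If instead the first derivatives and the total worst-case mixing are bounded on graphs of twice the degree, radius $O(\log(K/\varepsilon))$ suffices. This is optimal for node-level models. We also prove an oversquashing bound that assumes no architecture. An equivariant model whose outputs have first and second edge derivatives of total size at most $K$ separates two distant nodes with the same $r$-neighborhood by at most $8K/\log_2 r$. This rate is sharp.

## 1 Introduction

A message passing neural network (MPNN) updates each node from its neighbors (Gilmer et al., 2017). It is cheap on sparse graphs, but information from distant nodes arrives weakly or not at all. This effect is called oversquashing (Alon & Yahav, 2021), and it is usually measured through Jacobians and Hessians (Topping et al., 2022; Di Giovanni et al., 2024). Proposed remedies include rewiring, spectral filters, positional encodings and Graph Transformers (GTs).

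**Virtual Nodes.** The cheapest remedy is a virtual node (VN), which pools all node states and broadcasts the result. Southern et al. (2025) studied VNs through mixing and sensitivity. They showed that a standard VN treats distant nodes alike, whereas attention need not. They also found that pooling after a local update, a variant they call $\mathrm{VN}_G$, closes much of the empirical gap with GTs. They proposed that the gap is explained by the kind of sensitivity a task requires.

Such computations run from an architecture to its derivatives, so they can only show what a VN fails to do. To explain when a VN is enough, one needs the opposite implication: *which conditions on the derivatives of a task guarantee that message passing with a VN solves it?* We show that, for size-consistent tasks on bounded-degree graphs, boundedness is such a condition. No decay with distance, low rank or homogeneity has to be assumed.

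**Contributions.**

- In Section 3 we show that symmetry and two bounded derivatives already cause oversquashing. This result needs neither a degree bound nor size consistency.
- In Section 4 we prove the main theorem. On bounded-degree graphs, every symmetric, size-consistent model with three bounded derivatives is uniformly approximated by a local encoder and one VN, of size independent of the graph. The two classes have the same uniform closure. Under a worst-case mixing bound on graphs of twice the degree, two derivatives suffice and the radius is logarithmic.
- In Section 5 we show that the rate in Section 3 is optimal, and that the logarithmic radius is optimal for node-level models. We also show that bounded first derivatives are not enough.

## 2 Preliminaries and Related Work

**Inputs.** Fix a degree bound $\Delta\ge2$ and a feature dimension $d\ge1$. An input $X$ consists of a finite simple graph $G=(V,E)$, possibly disconnected, edge weights $w\in[0,1]^E$ and features $h\in[0,1]^{V\times d}$. Unless stated otherwise, its degrees are at most $\Delta$. We write $n=|X|=|V|$.

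The weights and features are the *coordinates* $x_a$ of $X$. A coordinate is *at* node $i$ if it is a feature of $i$ or the weight of an edge incident to $i$. We identify inputs that differ only by edges of weight zero, and we measure distances along edges of positive weight. We write $X\sqcup X'$ for a disjoint union and $kX$ for $k$ disjoint copies. The input $O_k$ consists of $k$ *blank* nodes, which are isolated and have zero features.

The ball $B_r(X,i)$ is the input induced on the nodes within distance $r$ of $i$, rooted at $i$. Its *type* is its rooted isomorphism class, including weights and features. We let $\mu_r(X)$ be the distribution of this type for a uniformly random node. Throughout, $\log$ has base 2.

**Models.** A node-level model assigns a real number $F_i(X)$ to each node, and a graph-level model assigns one number $y(X)$. A model may be a trained network or a target task. It is *symmetric* if it respects isomorphisms and ignores edges of weight zero. It is *size-consistent* if $F_i(kX)=F_i(X)$, or $y(kX)=y(X)$, for all $k$. Consistency under duplication is a standard condition in work on size generalization (Levin et al., 2025).

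We treat both kinds of model through their *potential*,
$$Y(X)=n\,y(X)\qquad\text{or}\qquad Y(X,c)=\sum_{i\in V}c_iF_i(X).$$
Here $c\in[0,1]^V$ is regarded as one more feature channel, so that $F_i=\partial Y/\partial c_i$. The factor $n$ makes the derivatives of a mean of order one.

**Definition 2.1.** A model is *$K$-smooth* if, on every graph of degree at most $\Delta$, its potential is $C^3$ and satisfies, for every coordinate $a$ and every point $x$,
$$|\partial_aY(x)|\le K,\qquad \sum_b|\partial_a\partial_bY(x)|\le K,\qquad \sum_{b,b'}|\partial_a\partial_b\partial_{b'}Y(x)|\le K.$$

The second condition we consider uses the mixing of Di Giovanni et al. (2024), on which the analysis of Southern et al. rests. We extend it to include the edge weights among the variables: on a fixed graph, $\mathsf{mix}_Y(a,b)=\max_x|\partial_a\partial_bY(x)|$.

**Definition 2.2.** A model has *$K$-bounded mixing* if it is defined on all graphs of degree at most $2\Delta$ and, on each of them, its potential is $C^2$ with $|\partial_aY|\le K$ and $\sum_b\mathsf{mix}_Y(a,b)\le K$ for every $a$.

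Neither definition restricts where in the graph the derivatives are large.

**MPNNs, Virtual Nodes and Graph Transformers.** A layer of MPNN + VN has the form
$$h_i^{(\ell+1)}=\mathsf{up}^{(\ell)}\Big(h_i^{(\ell)},\ \mathsf{agg}^{(\ell)}\{(h_j^{(\ell)},w_{ij}):j\in N_i\},\ h_{\mathsf{vn}}^{(\ell)}\Big),\tag{1}$$
where $h_{\mathsf{vn}}$ is updated by pooling over all nodes. To cover GTs as well, we use two kinds of layer. A *local layer* gives each node new features that depend only on the type of its ball of some fixed radius, and are $C^\infty$ in the coordinates on each graph. A *global layer* gives node $i$ the new features $\frac1n\sum_j\psi(h_i,h_j)$, with $\psi$ of class $C^\infty$.

**Proposition 2.3.** *Any fixed composition of local and global layers is symmetric, size-consistent and $K$-smooth for some $K$. If its layers are defined up to degree $2\Delta$, it also has $K$-bounded mixing for some $K$.*

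Softmax attention is a ratio of two global layers whose denominator is bounded below. The proposition therefore covers mean-pooling MPNN + VN, MPNN + $\mathrm{VN}_G$ and GPS (Rampášek et al., 2022), with smooth activations, smooth local encodings and messages that vanish at weight zero. Our approximating networks form a small subclass.

**Definition 2.4.** A *VN network* of radius $R$ and width $W$ computes
$$\widehat F_i(X)=\big\langle\phi_i(X),\,g(\bar\phi(X))\big\rangle,\qquad \bar\phi(X)=\frac1n\sum_{j\in V}\phi_j(X).\tag{2}$$
The encoder $\phi$ is a local layer of radius $R$ with values in $\mathbb R^W$, and $g:\mathbb R^W\to\mathbb R^W$ is $C^\infty$. The graph-level output is the mean of the $\widehat F_i$.

**What Is Known About VNs.** Cai et al. (2023) approximate a linear attention layer by an MPNN + VN of constant size, and a full attention layer with width or depth growing with $n$. Rosenbluth et al. (2024) show that GPS and MPNN + VN are incomparable when one network must serve all graph sizes. Their separating tasks grow with $n$ and are not size-consistent. Marcoccia (2026) studies how much information a VN can carry across a cut, and Nerem et al. (2026) study size-uniform approximation by random-feature MPNNs. Our theorem differs from the known simulations in that the model being simulated need not have layers at all.

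**What Is Known About Local Graph Parameters.** Our graph-level conclusion is a form of continuity under Benjamini–Schramm convergence. Such continuity is known for parameters that are Lipschitz in edit distance on hyperfinite classes (Elek, 2007; Newman & Sohler, 2013). On general bounded-degree graphs it is known for partition functions at high temperature or in zero-free regions (Borgs et al., 2013; Csikvári & Frenkel, 2016; Regts, 2018). We allow all bounded-degree graphs, including expanders, and assume neither analyticity nor a partition function.

**Ideas We Borrow.** The random walk in Lemma 3.2 is a probabilistic form of the idea behind Wells's theorem that the Banach space $c_0$ has no bump function with Lipschitz derivative (Wells, 1969; see also Hájek, 1998). Hiding one block among random look-alikes resembles privacy amplification by shuffling (Feldman et al., 2021). For soft attention, the vanishing influence of a single token was shown by Hahn (2020). The branching construction in Lemma C.2 is in the spirit of the tree examples of Alon & Yahav (2021).

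## 3 Oversquashing Without Message Passing

Oversquashing is usually derived from the layer equations of an MPNN, which suggests that a different architecture could avoid it. The next result holds for every symmetric model.

**Theorem 3.1.** *Let $F$ be a symmetric node-level model and $X$ an input of any degree. Suppose that, on the graph of $X$, each $F_i$ is $C^2$ in the weights and satisfies*
$$\sum_{e}|\partial_eF_i|\le K,\qquad\sum_{e,e'}|\partial_e\partial_{e'}F_i|\le K$$
*for all $w\in[0,1]^E$. Let $r\ge2$, and let $i,j$ be nodes at distance greater than $2r+1$ whose $r$-balls have the same type. Then*
$$|F_i(X)-F_j(X)|\le \frac{8K}{\log r}.$$

Every $K$-smooth node-level model satisfies these derivative bounds. The theorem also applies to each coordinate of a positional encoding. An encoding with bounded derivatives can describe the surroundings of a node, but it cannot tell apart two distant places that look alike on a large scale.

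The proof disconnects a node from the rest of the graph while barely changing its output. Deleting a fixed set of edges is too crude, because the output may depend strongly on them. Instead we move the weights in many small steps of mean zero, so that the first-order effects cancel.

Call a $C^2$ function $f$ on a cube *$K$-flat* if $\sum_j|\partial_jf|\le K$ and $\sum_{j,k}|\partial_j\partial_kf|\le K$ everywhere.

**Lemma 3.2.** *Let $r\ge2$.*

*(i) There is a finitely supported distribution $\pi_r$ on $[0,1]^r$, under which some coordinate always equals $1$, such that every $K$-flat $f$ satisfies $|\mathbb E_{\pi_r}f-f(0)|\le4K/\log r$.*

*(ii) If $f$ is $K$-flat on $[0,1]^{r+1}$ and invariant under permutations of its arguments, then $|f(1,0,\dots,0)-f(0)|\le9K/\log r$.*

Part (i) will cut a node off from the graph. Part (ii) will show that a node cannot detect a change to one of many identical components.

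## 4 From Sensitivity Analysis Back to MPNN + VN

Theorem 3.1 leaves open how an output depends on the graph as a whole. It could, for instance, depend on the size of the largest cut, which pooling local features does not compute. Our main result excludes this.

**Theorem 4.1.** *Let $F$ be a symmetric, size-consistent model, node-level or graph-level, and let $0<\varepsilon\le K/2$. Suppose $F$ is $K$-smooth or has $K$-bounded mixing. Then some VN network is within $\varepsilon$ of $F$ at every output, on every input of degree at most $\Delta$. Its radius $R$, width $W$ and encoder $\phi$ can be chosen to depend only on $\Delta$, $d$ and $K/\varepsilon$. With $C=C(\Delta,d)$, one can take:*

*(a) $R\le\exp(CK/\varepsilon)$, if $F$ is graph-level and $K$-smooth;*

*(b) $R\le C\log(K/\varepsilon)$ and $W\le\exp\big((K/\varepsilon)^C\big)$, if $F$ has $K$-bounded mixing.*

Only the VN update $g$ depends on the particular model. If $F$ is a GT, then its depth, hidden dimension and positional encoding affect the size of the VN network only through $K$.

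VN networks are themselves smooth by Proposition 2.3, so we obtain an exact description of what they can approximate.

**Corollary 4.2.** *On inputs of degree at most $\Delta$, a model is a uniform limit of VN networks if and only if it is a uniform limit of symmetric, size-consistent models, each of which is $K$-smooth for some finite $K$.*

**Why Pooling Is Enough.** The theorem rests on two estimates. Put $\kappa=d+1+\Delta/2$, and for $r\ge2$ let
$$\eta(r)=\begin{cases}5K/\log r&\text{for a $K$-smooth model,}\\ K2^{-r}&\text{for a model with $K$-bounded mixing.}\end{cases}$$

**Proposition 4.3.** *Let $Y$ be the potential of a model as in Theorem 4.1. For all inputs $X,X'$, which include the channel $c$ in the node-level case, and all $r\ge2$,*
$$\left|\frac{Y(X)}{|X|}-\frac{Y(X')}{|X'|}\right|\le\kappa\Big(K\|\mu_r(X)-\mu_r(X')\|_1+4\eta(r)\Big).$$

The two graphs need not be close in edit distance. To compare them, we turn many copies of $X$ into copies of $X'$, one at a time. Against a fixed background of other copies, the contribution of a single copy is nearly a sum of local terms. These terms change with the background, but at each step they are the same for $X$ and $X'$.

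**Proposition 4.4.** *Let $F$ be a node-level model as in Theorem 4.1, let $r,R\ge2$, and put $A_r=2\kappa\,4^r\Delta^{r+1}$. If $B_r(X,i)$ and $B_r(X',i')$ have the same type, then*
$$|F_i(X)-F_{i'}(X')|\le8\eta(r)+A_r\Big(K\|\mu_R(X)-\mu_R(X')\|_1+4\eta(R)\Big).$$

**Computing the Encoder by Message Passing.** A smooth model can count triangles, which an anonymous MPNN cannot do. Locally distinct labels remove this obstacle (Loukas, 2020), and it does not arise for models that are invariant under lifts. A *lift* of $X$ is a covering graph with fibers of equal finite size that inherits the weights and features of $X$.

**Proposition 4.5.** *Let $F$, $\varepsilon$ and $R$ be as in Theorem 4.1.*

*(i) Suppose the nodes carry labels from a fixed finite set, distinct within distance $2R+2$. Then an MPNN + VN with $R+3$ layers and width independent of $n$ computes the approximating network, for every such labeling. It pools once.*

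*(ii) Suppose the outputs of $F$ are unchanged under lifts. Then an MPNN + VN without labels, with at most $R+3$ layers and width independent of $n$, is within $\varepsilon$ of $F$ once the inputs are rounded to a fixed finite grid.*

**Node Heterogeneity.** Network (2) has the order of operations of $\mathrm{VN}_G$: a local update, a pooling step, and a combination of the two. For a node $k$ outside the $R$-ball of $i$,
$$\frac{\partial\widehat F_i}{\partial h_k}=\frac1n\,\phi_i^\top\,Dg(\bar\phi)\sum_j\frac{\partial\phi_j}{\partial h_k}.$$
This depends on the neighborhood of $i$ and on the neighborhood of $k$, but not on how the two are placed relative to each other. By Theorem 4.1, no other kind of long-range heterogeneity is needed to approximate the values of a smooth, size-consistent task on bounded-degree graphs.

## 5 Sharpness

**Theorem 5.1.** *Let $\Delta=2$. There is an absolute constant $\gamma>0$ with the following property. For every $K>0$ and $m\ge2$, there is an input with nodes $i,j$ in different components whose $m$-balls have the same type. For each row below, there is a symmetric, size-consistent node-level model $F$ with the stated property and gap.*

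| Property of $F$ | Lower bound on $\lvert F_i-F_j\rvert$ |
|---|---|
| the derivative bounds of Theorem 3.1 | $\gamma K/\log m$ |
| $K$-smooth | $\gamma K/\log^2m$ |
| $K$-bounded mixing | $\gamma^mK$ |

The first row shows that Theorem 3.1 is sharp up to a constant factor.

An $m$-layer network of the form (1) gives $i$ and $j$ the same output, whatever its width and however it pools, because both nodes receive the same VN states. This remains true with labels if the two balls are labeled alike. The third row therefore shows that depth $\Omega(\log(K/\varepsilon))$ is necessary, which matches Theorem 4.1(b). The second row shows that $K$-smooth node-level models can require depth $\exp(\Omega(\sqrt{K/\varepsilon}))$.

Some control beyond first order is also needed.

**Proposition 5.2.** *Let $\Delta=3$. There is a symmetric, size-consistent, $C^\infty$ graph-level model with $|\partial_aY|\le1$ that is not a uniform limit of VN networks.*

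## 6 Conclusion

On bounded-degree graphs, symmetry, size consistency and bounded derivatives lead to a single architecture: a local encoder followed by one mean-pooling virtual node. A model that stays a fixed distance from all such networks must give up symmetry or size consistency, or have no size-independent bound on its first three derivatives.

**Limitations and Future Work.** Our results concern approximation, not training. The widths are large and we do not claim that they are optimal, so a GT may still be far more economical on a given task. For $K$-smooth node-level models, our proof gives a radius triply exponential in $K/\varepsilon$, well above the lower bound. We do not know whether the third-derivative bound can be removed from Definition 2.1, or whether Theorem 4.1 has an analogue for each fixed $n$ without size consistency.

## A Outline of the Appendix

Appendix B proves the results of Section 3, and Appendix C those of Section 4. Appendix D proves Proposition 2.3 and the results of Section 5.

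We use one observation repeatedly. Suppose each argument of a $K$-flat function is replaced by a constant, or by an affine function of a single new variable with slope in $[-1,1]$, and that the arguments stay in the cube. By the chain rule, the result is $K$-flat in the new variables.

## B Proofs of Results in Section 3

**Proof of Lemma 3.2.** Put $T=\lceil\frac12\log r\rceil$. Start a walk at $1/T$ and run it for $T-1$ steps. At each step it stays at $0$ if it is there, and otherwise moves by $\pm1/T$ with equal probability. The walk remains in $[0,1]$. Let $\nu$ be the law of its final position. Then
$$\rho:=\nu(\{1\})=2^{1-T}\ge r^{-1/2}.$$

Let $f$ be $K$-flat in any number of variables, and run an independent walk in each variable. Moving from $0$ to the starting point changes $f$ by at most $K/T$. Each later increment has conditional mean zero and sup norm at most $1/T$. By Taylor's theorem, it changes $\mathbb Ef$ by at most $K/(2T^2)$. Hence, if $t$ has independent coordinates of law $\nu$,
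$$|\mathbb Ef(t)-f(0)|\le\frac{3K}{2T}\le\frac{3K}{\log r}.\tag{3}$$
Note also that any two values of $f$ differ by at most $K$.

(i) Let $\pi_r$ be $\nu^{\otimes r}$ conditioned on some coordinate being $1$. The excluded event has probability at most $e^{-\rho r}\le e^{-\sqrt r}\le1/\log r$. Conditioning therefore changes $\mathbb Ef$ by at most $K/\log r$. Together with (3), this proves (i).

(ii) Let $t=(t_0,\dots,t_r)$ have law $\nu^{\otimes(r+1)}$, and let $S$ count its coordinates equal to $1$. By permutation invariance,
$$\mathbb Ef(1,t_1,\dots,t_r)=\frac{\mathbb E[f(t)\mathbf 1_{t_0=1}]}{\rho}=\frac{\mathbb E[f(t)S]}{\mathbb ES}.$$
Since $S$ is binomial with mean $(r+1)\rho\ge\sqrt r$,
$$|\mathbb Ef(1,t_1,\dots,t_r)-\mathbb Ef(t)|=\left|\mathbb E\Big[(f(t)-f(0))\Big(\frac S{\mathbb ES}-1\Big)\Big]\right|\le\frac{K\sqrt{\operatorname{Var}S}}{\mathbb ES}\le\frac K{r^{1/4}}\le\frac{3K}{\log r}.$$
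Now apply (3) to $f$ and to $f(1,\cdot)$, and add the three errors. $\square$

**Proof of Theorem 3.1.** For $1\le\ell\le r$, let $E_\ell(i)$ be the set of edges joining a node at distance $\ell$ from $i$ to a node at distance $\ell+1$. Define $E_\ell(j)$ in the same way. Since $i$ and $j$ are at distance greater than $2r+1$, no edge of any $E_\ell(j)$ touches $B_r(X,i)$, and vice versa. In particular, these $2r$ sets are pairwise disjoint.

For $t\in[0,1]^r$, obtain $X^t$ by multiplying the weights in $E_\ell(i)\cup E_\ell(j)$ by $1-t_\ell$, for each $\ell$. The functions $t\mapsto F_i(X^t)$ and $t\mapsto F_j(X^t)$ are $K$-flat.

Draw $t$ from $\pi_r$, and let $\ell$ be the first index with $t_\ell=1$. Consider the parts of $X^t$ induced on the original $\ell$-balls of $i$ and $j$. They are disjoint and isomorphic as rooted inputs, and every edge leaving either of them has weight zero. Exchanging them is an automorphism, so $F_i(X^t)=F_j(X^t)$. Take expectations and apply Lemma 3.2(i) to each side. $\square$

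## C Proofs of Results in Section 4

Fix $r\ge2$, and write $M=2^r$ and $\eta=\eta(r)$. For a coordinate $a$, write $f=\partial_aY$. The value of $f$ is unchanged by isomorphisms that preserve $a$, and by adding or deleting zero-weight edges other than $a$. We always have $|f|\le K$. In the $K$-smooth case, $f$ is $K$-flat.

**Lemma C.1 (hiding).** *Let $a$ be a coordinate of $U$, and let $P,P'$ be two inputs on the same graph. Then*
$$|f(U\sqcup P'\sqcup MP)-f(U\sqcup(M+1)P)|\le\eta.$$

A blank input can be placed on any graph with the right number of nodes, so either $P$ or $P'$ may be blank.

*Proof.* In the $K$-smooth case, give the $j$-th of the $M+1$ blocks the coordinates $(1-t_j)x(P)+t_jx(P')$. The resulting function of $t$ is $K$-flat and permutation invariant. Lemma 3.2(ii), with $M$ in place of $r$, bounds the difference by $9K/r\le5K/\log r$.

In the mixing case, one of the $M+1$ blocks satisfies $\sum_{b\in\text{block}}\mathsf{mix}_Y(a,b)\le K/(M+1)$. Changing that block from $P$ to $P'$ changes $f$ by at most $K/(M+1)\le\eta$. $\square$

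**Lemma C.2 (isolation).** *Let $i$ be a node of $H$, and let $a$ be a feature of $i$ or a positive-weight edge at $i$. There is a random input $D$ with the following properties. Its nodes lie in $B_r(H,i)$, it contains $i$ and $a$, and its law is determined by $B_r(H,i)$. For every $U$ and every $k\ge M|H|$,*
$$\big|f(U\sqcup H\sqcup O_k)-\mathbb Ef(U\sqcup D\sqcup O_{k+|H|-|D|})\big|\le2\eta.$$

*Proof.* We first show that $H$ can be replaced by a disjoint union $D\sqcup H'$ at a cost of at most $\eta$ in expectation.

*The $K$-smooth case.* Draw $t$ from $\pi_r$, and multiply the weights in $E_\ell(i)$ by $1-t_\ell$ for $1\le\ell\le r$. Let $D$ be the resulting input on the original $\ell$-ball of $i$, where $\ell$ is the first index with $t_\ell=1$. Let $H'$ be the rest. By Lemma 3.2(i), the cost is at most $4K/\log r\le\eta$.

*The mixing case.* For $1\le\ell\le r$, let $V_\ell$ be the set of nodes of $H$ at distance $\ell$ from $i$. Let $V_{r+1}$ be the set of all nodes of $H$ outside $B_r(H,i)$. Build a graph as follows.

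- For each $1\le\ell\le r+1$ and each $\sigma\in\{0,1\}^{\ell-1}$, take a copy $V_\ell^\sigma$ of $V_\ell$ with its internal edges.
- Join a single copy of $i$ to the unique copy of $V_1$.
- For $1\le\ell\le r$, copy the edges between $V_\ell$ and $V_{\ell+1}$ so that they join $V_\ell^\sigma$ to each of $V_{\ell+1}^{\sigma0}$ and $V_{\ell+1}^{\sigma1}$.

This graph has degree at most $2\Delta$ and at most $M|H|$ nodes. Pad it with isolated nodes to size $|H|+k$, and add $U$.

Each $\sigma\in\{0,1\}^r$ selects, through its prefixes, one copy of $H$. Put the weights and features of $H$ on that copy, and zeros everywhere else outside $U$. For every $\sigma$ this gives the input $U\sqcup H\sqcup O_k$, and $a$ is always the same coordinate.

Let $S_\sigma$ be the set of edges joining $V_{r+1}^\sigma$ to the preceding level. These $2^r$ sets are pairwise disjoint, so one of them satisfies
$$\sum_{e\in S_\sigma}\mathsf{mix}_Y(a,e)\le K2^{-r}.$$
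Use that $\sigma$, and set the weights in $S_\sigma$ to zero. This changes $f$ by at most $\eta$, and it splits $H$ into $D=B_r(H,i)$ and a remainder $H'$.

*Removing the remainder.* In both cases there are at least $M|H'|$ blank nodes. Lemma C.1, with $P'=H'$ and $P$ blank, replaces $H'$ by blank nodes at a further cost of at most $\eta$. $\square$

**Proof of Proposition 4.3.** Size consistency gives $Y(kX)=kY(X)$, and duplication does not change $\mu_r$. We may therefore assume $|X|=|X'|=n$. Delete all edges of weight zero.

*Step 1: one copy against a fixed background.* Let $Z$ be any input with at least $Mn$ blank nodes. Let $X_s$ be $X$ with all coordinates multiplied by $s$. Put $\omega_a=1$ for features and $\omega_a=\frac12$ for edges, so that $\sum_{a\text{ at }i}\omega_a\le\kappa$. Then
$$Y(Z\sqcup X)-Y(Z\sqcup O_n)=\sum_{i\in X}\int_0^1\sum_{a\text{ at }i}\omega_ax_a\,\partial_aY(Z\sqcup X_s)\,ds.$$

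For $s>0$, apply Lemma C.2 with $H=X_s$, and call the resulting random input $D_{i,s}$. Up to an error of $2\kappa\eta$, the term of node $i$ equals
$$\int_0^1\sum_{a\text{ at }i}\omega_ax_a\,\mathbb E\,\partial_aY\big(Z\sqcup D_{i,s}\sqcup O_{n-|D_{i,s}|}\big)\,ds.$$
For fixed $Z$ and $n$, this number depends only on the type $\tau$ of $B_r(X,i)$. Call it $\lambda_Z(\tau)$, and note that $|\lambda_Z(\tau)|\le\kappa K$. We obtain
$$\big|Y(Z\sqcup X)-Y(Z\sqcup O_n)-n\langle\lambda_Z,\mu_r(X)\rangle\big|\le2n\kappa\eta.$$
The same holds for $X'$ with the same function $\lambda_Z$. Subtracting gives
$$|Y(Z\sqcup X)-Y(Z\sqcup X')|\le n\xi,\qquad \xi:=\kappa\big(K\|\mu_r(X)-\mu_r(X')\|_1+4\eta\big).\tag{4}$$

*Step 2: exchanging all copies.* Apply (4) with $Z=jX\sqcup(N-1-j)X'\sqcup O_{Mn}$ for $j=0,\dots,N-1$. The differences telescope, so
$$|Y(NX\sqcup O_{Mn})-Y(NX'\sqcup O_{Mn})|\le Nn\xi.$$
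Turning $O_{Mn}$ into $MX$, or into $MX'$, alters at most $\kappa Mn$ coordinates. It therefore changes $Y$ by at most $\kappa KMn$. Hence
$$(N+M)\,|Y(X)-Y(X')|\le Nn\xi+2\kappa KMn.$$
Divide by $(N+M)n$ and let $N\to\infty$. $\square$

**Proof of Proposition 4.4.** Put $s=\Delta^{r+1}$, which bounds the number of nodes in an $r$-ball. By duplication, assume $|X|=|X'|=n=ks$ for an integer $k$. We apply the two lemmas to $f=\partial Y/\partial c_i=F_i$, with $c=0$. Put $L=M(M+1)$.

The aim is to make a fixed fraction of all nodes equivalent to $i$, so that Proposition 4.3 can detect their output. This takes three steps.

1. Size consistency gives $F_i(X)=F_i(X\sqcup(M+1)P)$ with $P=(M+1)X$. Lemma C.1 makes one copy of $P$ blank, at cost $\eta$. The input is now $X\sqcup LX\sqcup O_{(M+1)n}$.
2. Lemma C.2 replaces this, at cost $2\eta$ in expectation, by $D\sqcup LX\sqcup O_{(M+2)n-|D|}$.
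3. Since $k|D|\le n$, there are at least $(M+1)k|D|$ blank nodes. Lemma C.1 turns $k|D|$ of them into $kD$, at cost $\eta$.

Let $Q$ be $(k+1)D$, padded with blank nodes to size $(M+2)n$, and let $o$ be the root of its first copy of $D$. We have shown
$$|F_i(X)-\mathbb EF_o(LX\sqcup Q)|\le4\eta.\tag{5}$$
The law of $Q$ depends only on $n$ and the type of the $r$-ball. So (5) also holds for $(X',i')$ with the same random $Q$.

Fix an outcome of $Q$. Set $c=1$ on its $k+1$ roots and $c=0$ elsewhere. By symmetry, the potential of $LX\sqcup Q$ equals $(k+1)F_o(LX\sqcup Q)$, and likewise for $X'$. Both inputs have
$$n^*=(M^2+2M+2)n\le2M^2n$$
nodes. Their distributions of $R$-balls differ by at most $\|\mu_R(X)-\mu_R(X')\|_1$. Proposition 4.3 at radius $R$ gives
$$|F_o(LX\sqcup Q)-F_o(LX'\sqcup Q)|\le\frac{n^*\kappa}{k+1}\Big(K\|\mu_R(X)-\mu_R(X')\|_1+4\eta(R)\Big).$$
The prefactor is at most $2M^2s\kappa=A_r$. Average over $Q$ and use (5) twice. $\square$

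**Proof of Theorem 4.1.** *Step 1: the radius.* For a node-level model, choose $r$ with $8\eta(r)\le\varepsilon/4$. Then choose $R\ge r$ with $4A_r\eta(R)\le\varepsilon/4$, and put $\Lambda=A_rK$. For a graph-level model, write $F_i=y$, choose $R$ with $4\kappa\eta(R)\le\varepsilon/2$, and put $\Lambda=\kappa K$.

The least such choices depend only on $\Delta$, $d$ and $K/\varepsilon$, and they satisfy the radius bounds in (a) and (b). For (b), note that $r=O(\log(K/\varepsilon))$ makes $A_r$ polynomial in $K/\varepsilon$. By Propositions 4.3 and 4.4, whenever $B_R(X,i)$ and $B_R(X',i')$ have the same type,
$$|F_i(X)-F_{i'}(X')|\le\frac\varepsilon2+\Lambda\|\mu_R(X)-\mu_R(X')\|_1.\tag{6}$$

*Step 2: the encoder.* On each graph, $F_i$ is $\kappa K$-Lipschitz in the sup norm of the coordinates. For node-level models this follows from the bound on second derivatives of $Y$. For graph-level models it follows from the bound on first derivatives.

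Put $q=\lceil4\kappa K/\varepsilon\rceil$ and $\Gamma=\{0,1/q,\dots,1\}$. Moving every coordinate by at most $1/q$ then changes $F_i$ by at most $\varepsilon/4$. A *grid input* has all its coordinates in $\Gamma$. Let $\mathcal T$ be the set of types of $R$-balls in grid inputs, and put $W=|\mathcal T|$. With $s=\Delta^{R+1}$, listing the features and weighted neighbors of each node gives
$$W\le s\big((q+1)^d(sq+1)^\Delta\big)^s.$$
This proves the width bound in (b).

Take a $C^\infty$ partition of unity $(\beta_u)_{u\in\Gamma}$ on $[0,1]$ with $\beta_u(x)=0$ whenever $|x-u|\ge1/q$. Round each coordinate $x_a$ independently to $u$ with probability $\beta_u(x_a)$. Let $\phi_i(X)\in\mathbb R^{\mathcal T}$ be the distribution of the type of the $R$-ball of $i$ after rounding.

Zero is always rounded to zero, so $\phi_i$ depends only on the type of $B_R(X,i)$. On each graph it is a polynomial in the $\beta_u(x_a)$. Thus $\phi$ is a local layer. Its mean $\bar\phi(X)$ is the expectation of $\mu_R$ after rounding.

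*Step 3: the VN update.* For $\tau\in\mathcal T$, define
$$g_\tau(\mu)=\inf\big\{F_j(X')+\Lambda\|\mu-\mu_R(X')\|_1\big\},$$
where the infimum runs over grid inputs $X'$ and nodes $j$ whose $R$-ball has type $\tau$. By (6), this function is finite and $\Lambda$-Lipschitz. Also by (6), for any grid input $X$ and any node $i$ of type $\tau$,
$$F_i(X)-\varepsilon/2\le g_\tau(\mu_R(X))\le F_i(X).\tag{7}$$

Now let $X$ be arbitrary, and let $\tau$ have positive probability under $\phi_i(X)$. Round the first copy of $kX$ in a fixed admissible way that gives $i$ the type $\tau$. Round the other copies independently at random, and call the result $X^{(k)}$.

By the law of large numbers, $\mu_R(X^{(k)})\to\bar\phi(X)$ almost surely. By size consistency, $|F_i(X^{(k)})-F_i(X)|\le\varepsilon/4$. Applying (7) to $X^{(k)}$ and passing to the limit gives
$$|g_\tau(\bar\phi(X))-F_i(X)|\le3\varepsilon/4.$$
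Replace each $g_\tau$ by a polynomial that is within $\varepsilon/4$ of it on the probability simplex. Averaging over $\tau\sim\phi_i(X)$ gives $|\langle\phi_i,g(\bar\phi)\rangle-F_i(X)|\le\varepsilon$. For a graph-level model, average over $i$ as well. $\square$

**Proof of Proposition 4.5.** (i) Each node keeps its own label and a table indexed by labels and pairs of labels, initially zero. In the first layer it enters its features and the weights of its edges. In each of the next $R$ layers it takes the entrywise maximum of its own table and those of its neighbors.

Nodes within distance $R+1$ of $i$ have distinct labels. The table of $i$ therefore determines $B_R(X,i)$, and the last of these updates can output $\phi_i$. One further layer lets the VN compute $g(\bar\phi)$, and one more forms the inner product in (2).

(ii) Round every coordinate down to $\Gamma$, at cost $\varepsilon/4$, and call the result $X$. Let $\tau_i$ be the type of the $R$-ball above $i$ in the universal cover. It is determined by $R$ rounds of color refinement, with features and weights as colors (see Angluin, 1980). Only boundedly many colors can occur, so an MPNN that sums one-hot messages computes $\tau_i$.

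We use the standard fact that every finite graph has lifts of arbitrarily large girth. In a lift of $X$ with girth greater than $2R+1$, each node above $i$ has an $R$-ball of type $\tau_i$. The distribution $\mu_R$ of this lift is therefore the mean $\bar\mu$ of the one-hot vectors of the $\tau_j$, which the VN computes. By lift invariance and (7), $g_{\tau_i}(\bar\mu)$ is within $\varepsilon/2$ of $F_i(X)$. $\square$

## D Proofs of Results in Sections 2 and 5

**Proof of Proposition 2.3.** Each layer is symmetric and commutes with duplication. By induction, all features lie in boxes that do not depend on the graph. Regard a layer as a map $\Phi$ between such boxes that also copies its inputs.

Let $\overline D^k\Phi$ be the array of entrywise suprema of the absolute $k$-th partial derivatives, viewed as a multilinear map. We claim that, for $k\le3$ and $p\in\{1,\infty\}$,
$$\|\overline D^k\Phi[u_1,\dots,u_k]\|_p\le C\|u_1\|_p\prod_{j\ge2}\|u_j\|_\infty,\tag{8}$$
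with $C$ independent of the graph.

For a local layer, there are finitely many underlying graphs of balls, so the entries are uniformly bounded. Each output depends on boundedly many inputs, and each input affects boundedly many outputs. This gives (8).

For a global layer, consider a derivative of the output at $i$. It is $O(1)$ if all its variables belong to $i$. It is $O(1/n)$ if they involve exactly one other node, and it is zero otherwise. So the $i$-th output on the left of (8) is at most
$$C\Big(|u_1(i)|+\frac1n\sum_l|u_1(l)|\Big)\prod_{j\ge2}\|u_j\|_\infty,$$
which again gives (8).

Property (8) survives composition. Indeed, each term of the chain rule is a derivative of the outer map applied to derivatives of the inner map. We use the $p$-norm for the factor containing $u_1$ and the sup norm for the others.

Finally, $Y$ is the sum of the node outputs of such a composition. These outputs are $c_iF_i$, or a copy of $y$ at each node. Apply (8) with $p=1$, with $u_1$ the indicator of $a$, and with the other $u_j$ equal to the all-ones vector. This gives all the required bounds, even with the maximum over $x$ inside the sums. $\square$

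**Proof of Theorem 5.1.** Put $L=m+1$. Let $X$ be the disjoint union of a path with $L$ edges and a path with $m$ edges, all of weight $1$. Let $i$ be an endpoint of the first path and $j$ an endpoint of the second. All features are zero, except that the other endpoint of the first path has first feature $1$. The $m$-balls of $i$ and $j$ have the same type.

*The first two rows.* Put $\beta=4\ln L$. For a directed simple path $P$ with $L$ edges, define the soft minimum
$$s_P=-\frac1\beta\ln\sum_{e\in P}e^{-\beta w_e},\qquad\text{so that}\qquad\min_{e\in P}w_e-\frac14\le s_P\le\min_{e\in P}w_e.$$
Its gradient is a probability vector $(p_e)$, and $\partial_{e'}p_e=\beta p_e(p_{e'}-\mathbf 1_{e=e'})$. Hence the absolute values of its derivatives of orders $1$, $2$ and $3$ sum to at most $1$, $2\beta$ and $6\beta^2$, respectively.

Fix $C^\infty$ functions $\theta,\chi:\mathbb R\to[0,1]$ such that $\theta=0$ on $(-\infty,\frac12]$, $\theta=1$ on $[\frac34,\infty)$, $\chi(0)=1$, and $\chi=0$ on $[\frac14,\infty)$. Let $w'_P$ be the weight of the edge at the first node of $P$ that is not in $P$, or $0$ if there is no such edge. Define
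$$F^\circ_v=\sum_{P\text{ starting at }v}\chi(w'_P)\,\theta(s_P).$$
This model is symmetric and size-consistent, and $F_i^\circ(X)=1$ while $F_j^\circ(X)=0$.

For each term and each $1\le k\le3$, the absolute $k$-th derivatives sum to $O(\beta^{k-1})$. There are at most two terms per node. A multiple of $F^\circ$ by a factor of order $K/\beta$ thus gives the first row.

For the second row, call $P$ *active* at a point if all its weights are at least $\frac12$ and $w'_P\le\frac14$. An inactive term vanishes in a neighborhood of that point. An active path starts at an end of a maximal path of edges of weight at least $\frac12$. Consequently each coordinate, whether a weight or some $c_v$, appears in at most two active terms of $\sum_vc_vF_v^\circ$.

All three quantities in Definition 2.1 are therefore $O(\beta^2)$. A multiple of $F^\circ$ by a factor of order $K/\beta^2$ gives the second row.

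*The third row.* Let $F^\circ=\mathbf A^Lh$, where $\mathbf A$ is the weighted adjacency matrix and $h$ is the first feature channel. Again $F_i^\circ(X)=1$ and $F_j^\circ(X)=0$.

The potential $c^\top\mathbf A^Lh$ is a sum over walks of monomials of degree $L+2$, in variables that lie in $[0,1]$. On a graph of degree at most $4$, a given coordinate occurs at most $2L\,4^L$ times in these monomials. Each occurrence contributes at most $1$ to the first derivative and at most $L+1$ to the sum of mixings. Multiplying $F^\circ$ by $K/(2(L+1)^24^L)$ gives the third row. $\square$

**Proof of Proposition 5.2.** We use the following known fact (McKay, 1982; Hladký, 2006). There is $\delta>0$ such that cubic graphs of arbitrarily large girth exist in which every cut contains at most a fraction $1-\delta$ of the edges.

Put $\beta=2\ln2/\delta$ and define
$$Y(X)=\frac1\beta\ln\sum_{S\subseteq V}\exp\big(\beta\,w(S,V\setminus S)\big),\qquad y=Y/n,$$
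where $w(S,V\setminus S)$ is the weight of the cut. This potential is $C^\infty$, symmetric and additive over disjoint unions, so $y$ is size-consistent. Each edge derivative is a probability, so $|\partial_aY|\le1$. Moreover, $y$ exceeds the maximum cut weight per node by an amount between $0$ and $\delta/2$.

Given a VN network of radius $R$, take a cubic graph as above with girth greater than $2R+1$, unit weights and zero features. In this graph and in its bipartite double cover, all $R$-balls are the same tree. The network therefore gives the two graphs the same output.

Their maximum cuts per node differ by at least $3\delta/2$, so their values of $y$ differ by at least $\delta$. The network has error at least $\delta/2$ on one of them. $\square$
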